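# Error Propagation in Dynamic Programming: An Elementary Proof by a Gaussian Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the error backpropagation theorem of Della Vecchia and Filipović for discrete-time stochastic optimal control. The theorem concerns a backward recursion that alternates Monte Carlo averaging with kernel ridge regression (KRR). Its original proof imports an oracle inequality from localized empirical process theory. We observe that the regression labels are conditionally noiseless, so it suffices to bound the risk by a constant multiple of the training objective. That bound follows by translating a Gaussian density and applying Jensen's inequality. We recover the theorem for the same estimator and every smoothness exponent in $(0,1]$, with explicit constants and logarithmic dependence on the confidence level.

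## 1. Introduction and Related Work

Stochastic optimal control in discrete time is solved by a backward recursion on value functions. In high dimension, each step is usually replaced by simulation and regression, as in American option pricing (Longstaff & Schwartz, 2001). The accumulation of the resulting errors has been studied for fitted value iteration (Munos & Szepesvári, 2008), least-squares Monte Carlo (Zanger, 2009) and conditional mean embeddings (Multerer et al., 2026).

Della Vecchia & Filipović (2025), henceforth DVF, analyze such a scheme, called KRR-DP. Their Theorem 1 shows that a stage with $n$ training points and smoothness $\beta\in(0,1]$ contributes a squared error of order $n^{-\beta/(\beta+1)}$, with high probability. The hard step is the regression bound. DVF take it from Steinwart et al. (2009), whose proof rests on Talagrand's concentration inequality, peeling and local Rademacher averages (see Steinwart & Christmann, 2008, Chapter 7).

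Other analyses of KRR need different machinery or give less. Integral operator proofs use Bernstein inequalities for random operators (Fischer & Steinwart, 2020), also in the noiseless case (Long et al., 2024). Global Rademacher bounds (Bartlett & Mendelson, 2002) combine symmetrization, contraction and concentration on a ball containing the estimator; see Chinzei et al. (2025) for clipped ridge regression. Leave-one-out proofs (Zhang, 2003; Mourtada & Rosasco, 2022) are elementary but bound only the expected error, so confidence $1-\delta$ costs a factor $1/\delta$.

Our tool is the Gaussian perturbation method of PAC-Bayesian theory. It is due to Langford & Shawe-Taylor (2002), see also McAllester (2003), and was applied to least squares by Audibert & Catoni (2011). The closest arguments are those of Oliveira (2016), for lower tails of quadratic forms, and Giulini (2018), who also passes from finite dimension to Hilbert space. Lemire Paquin et al. (2026) remove the perturbation for smooth losses through Rademacher complexities. Our bound (6) has the form of the optimistic rates of Srebro et al. (2010). We claim no novelty for the method itself, only for its use in shortening this proof.

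**Contributions.** We prove Theorem 1 of DVF without quoting any learning bound or concentration inequality. First, we obtain the regression bound from scalar exponential moments and one change of variables. It needs no localization, contraction principle, random operator or bound on the norm of the estimator. Second, we integrate the Monte Carlo bound over the state, a step that DVF leave implicit. Third, we run the recursion on norms, which reduces the horizon factor hidden in their final bound from $3^T$ to $T$.

**Organization.** Sections 2 and 3 recall the model and the algorithm. Section 4 bounds the three error terms and states the theorem. Appendices A and B contain all remaining proofs.

## 2. Setting and Control Model

A controlled process evolves by $X_{t+1}=\pi_t(X_t,u_t,Z_{t+1})$ for $t=0,\dots,T-1$, with controls $u_t\in\mathcal U_t$ and independent drivers $Z_t\sim\mathbb P_t$. Given running rewards $F_t$, set
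$$
P_t^uf(x)=\mathbb E\,f(\pi_t(x,u,Z_{t+1})),\qquad 
\mathcal T_tf(x)=\sup_{u\in\mathcal U_t}\{F_t(x,u)+P_t^uf(x)\}.
$$
For a terminal reward $\Phi$, the value functions satisfy $V_T=\Phi$ and $V_t=\mathcal T_tV_{t+1}$. Let $\mu_t$ be the law of the state under a fixed reference policy, and let $\|\cdot\|_t$ be the norm of $L^2_{\mu_t}$.

All functions are taken to be jointly measurable. As in DVF, suprema over controls are essential suprema, and so can be computed over countable subfamilies. We will use the elementary inequality
$$
\Big|\sup_u a_u-\sup_u b_u\Big|\le\sup_u|a_u-b_u|. \tag{1}
$$

**Assumption 1 (Square integrability).** We have $\Phi\in L^2_{\mu_T}$ and $\sup_u|F_t(\cdot,u)|\in L^2_{\mu_t}$. There is $c_P>0$ such that, for all $t<T$ and $g\in L^2_{\mu_{t+1}}$,
$$
\Big\|\sup_u|P_t^ug|\Big\|_t\le c_P^{1/2}\|g\|_{t+1}.
$$

**Example 1 (American options).** Let the underlying have transition kernels $Q_t$ and marginals $\mu_t$. With payoffs $C_t$ and interest rate $r$, the choice between exercising and holding gives $\Phi=C_T$ and $\mathcal T_tf=\max\{C_t,e^{-r}Q_tf\}$. Jensen's inequality gives $\|Q_tg\|_t\le\|g\|_{t+1}$, so the discounted operator has $c_P=e^{-2r}$.

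## 3. Sample-Based Approximation

KRR-DP starts from $W_T=\Phi$ and builds $W_{T-1},\dots,W_0$ in turn. At stage $t$ it draws $z_1,\dots,z_{M_t}\sim\mathbb P_{t+1}$ and $x_1,\dots,x_{n_t}\sim\mu_t$. All draws are independent, within and across stages. Define
$$
\widetilde P_t^uf(x)=\frac1{M_t}\sum_{j=1}^{M_t}f(\pi_t(x,u,z_j)),\qquad
W_t^*(x)=\sup_u\{F_t(x,u)+\widetilde P_t^uW_{t+1}(x)\}.
$$
The labels are $y_i=W_t^*(x_i)$.

**Assumption 2 (Kernel).** The space $\mathcal H$ is a separable reproducing kernel Hilbert space whose kernel satisfies $k(x,x)\le\kappa^2$.

Thus $\|f\|_\infty\le\kappa\|f\|_{\mathcal H}$, and $\sum_je_j(x)^2=k(x,x)\le\kappa^2$ for any orthonormal basis $(e_j)$ of $\mathcal H$.

**KRR estimator.** Let $\widehat W_t$ minimize over $\mathcal H$ the objective
$$
J_t(f)=\frac1{n_t}\sum_{i=1}^{n_t}(f(x_i)-y_i)^2+\lambda_t\|f\|_{\mathcal H}^2 .
$$
Write $\bar f=\min\{\max\{f,-B_t\},B_t\}$ for clipping at level $B_t>0$. The estimator $W_t$ is the clipped version of $\widehat W_t$.

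We keep the standing convention of DVF (their Section 3 and Appendix B) that the targets lie in the clipping range:
$$
|\Phi|\le B,\qquad |W_t^*|\le B_t\le B. \tag{2}
$$
DVF use the single level $B_t=B$. Letting the level vary makes (2) automatic for bounded rewards: take $B_T=\sup|\Phi|$ and $B_t=B_{t+1}+\sup|F_t|$.

## 4. Error Analysis and Backward Propagation

The quantity to control is $\mathcal E_t=\|W_t-V_t\|_t^2$. Note that $\mathcal E_T=0$.

### 4.1 Error decomposition

We use the three terms of DVF, without squaring them:
$$
\sqrt{\mathcal E_t}\le
\underbrace{\|W_t-W_t^*\|_t}_{\mathrm I_t}
+\underbrace{\|W_t^*-\mathcal T_tW_{t+1}\|_t}_{\mathrm{II}_t}
+\underbrace{\|\mathcal T_tW_{t+1}-\mathcal T_tV_{t+1}\|_t}_{\mathrm{III}_t}. \tag{3}
$$
Below, $\tau>0$ is a confidence parameter.

**Term I: Regression Error.** Let $L_k$ be the integral operator of $k$ on $L^2_{\mu_t}$.

**Assumption 3 (Source condition).** For some $\beta_t\in(0,1]$,
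$$
W_t^*=L_k^{\beta_t/2}a_t,\qquad \|a_t\|_t\le R_t<\infty. \tag{4}
$$

The radius $R_t$ also enters the implicit constant in DVF. It may depend on $W_t^*$, since no uniform bound is needed below.

Condition on the samples that determine $W_t^*$. The $x_i$ are still i.i.d., and the labels are exact values of a fixed bounded function. The minimum of $J_t$ is therefore small: with probability at least $1-e^{-\tau}$,
$$
J_t(\widehat W_t)\le 2R_t^2\lambda_t^{\beta_t}+\big(2B^2+2\kappa^2R_t^2\lambda_t^{\beta_t-1}\big)\frac{\tau}{n_t}. \tag{5}
$$
There is no Bayes risk to subtract, so we may lose a constant factor in passing from $J_t$ to the risk. This is why localization is unnecessary. The key estimate is that, with probability at least $1-e^{-\tau}$,
$$
\|\bar f-W_t^*\|_t^2\le 4J_t(f)+\frac{12B^2\kappa^2}{n_t\lambda_t}+\frac{16B^2\tau}{n_t}
\qquad\text{for all }f\in\mathcal H. \tag{6}
$$
To prove it, we apply Markov's inequality to a single Gaussian integral and then recenter that integral at $f$. The cost of recentering is exactly the ridge penalty. Appendix B.1 proves (5) and (6), and the choice $f=\widehat W_t$ bounds $\mathrm I_t^2$.

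**Term II: Monte Carlo Error.** Let $\mathcal F_t^x=\{z\mapsto W_{t+1}(\pi_t(x,u,z)):u\in\mathcal U_t\}$, and let $\eta_j$ be independent uniform signs. The theorem of DVF assumes that, given $W_{t+1}$ and for $\mu_t$-almost every $x$,
$$
\mathbb E\sup_{f\in\mathcal F_t^x}\Big|\frac1{M_t}\sum_{j=1}^{M_t}\eta_jf(z_j)\Big|\le\frac{\rho_t}{\sqrt{M_t}}. \tag{7}
$$
Appendix B.2 deduces that, with probability at least $1-2e^{-\tau}$,
$$
\mathrm{II}_t\le\frac{2\rho_t+4B\sqrt\tau}{\sqrt{M_t}}. \tag{8}
$$

**Term III: Propagation Error.** By (1) and Assumption 1,
$$
\mathrm{III}_t\le\Big\|\sup_u|P_t^u(W_{t+1}-V_{t+1})|\Big\|_t\le\sqrt{c_P\mathcal E_{t+1}}. \tag{9}
$$

Adding the three bounds gives the result (Appendix B.3).

**Theorem 1 (Error backpropagation).** *Suppose that Assumptions 1–3, convention (2) and condition (7) hold. Put $\varepsilon_t=n_t^{-\beta_t/(\beta_t+1)}$, and suppose that for some $c\ge1$,*
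$$
c^{-1}\le\lambda_t\,n_t^{1/(\beta_t+1)}\le c,\qquad M_t\ge c^{-1}n_t^{\beta_t/(\beta_t+1)}.
$$
*For $\delta\in(0,1)$, let $\tau=\log(4T/\delta)$ and $K_t=c\,[(1+\kappa)(3R_t+9B)+2\rho_t]^2$. With probability at least $1-\delta$, for all $t\in\{0,\dots,T-1\}$,*
$$
\sqrt{\mathcal E_t}\le\sqrt{K_t\tau\varepsilon_t}+\sqrt{c_P\mathcal E_{t+1}}. \tag{10}
$$
*On the same event,*
$$
\mathcal E_t\le 2K_t\tau\Big(\frac1{n_t}\Big)^{\frac{\beta_t}{\beta_t+1}}+2c_P\mathcal E_{t+1},
\qquad
\mathcal E_0\le T\tau\sum_{t=0}^{T-1}K_t\,c_P^t\Big(\frac1{n_t}\Big)^{\frac{\beta_t}{\beta_t+1}}. \tag{11}
$$

The inequalities (11) are the two assertions of Theorem 1 in DVF, with the constants written out. They hold for every $n_t\ge1$ and contain no logarithm of the sample size.

**Example 2 (American options, continued).** Suppose that $0\le C_t\le C$, and take $B_t=C\max\{1,e^{-r}\}^{T-t}$ and $B=B_0$. Then (2) holds. Discounting replaces $W_{t+1}$ in Term II by $e^{-r}W_{t+1}$, which is still bounded by $B$. The class $\mathcal F_t^x$ has at most one nonzero element, so Cauchy–Schwarz gives (7) with $\rho_t=B$.

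**Corollary 1 (American option pricing).** *In Examples 1 and 2, under Assumptions 2 and 3 and with the parameters of Theorem 1, with probability at least $1-\delta$,*
$$
\|W_0-V_0\|_0^2\le T\tau\sum_{t=0}^{T-1}K_t\,e^{-2rt}\,n_t^{-\beta_t/(\beta_t+1)}.
$$

## 5. Conclusions and Future Work

The guarantee for KRR-DP follows from scalar exponential moments and a Gaussian change of variables. The simplification is possible because all training points of a stage share one Monte Carlo sample, which makes the regression conditionally noiseless. DVF also remark that eigenvalue decay gives faster rates. Those rates are not part of their Theorem 1 and are not proved here. It would be interesting to obtain them from a non-isotropic Gaussian.

## A. Auxiliary Lemmas

Both lemmas are classical. The first is the computation behind Chernoff's bound. For the second, compare Smale & Zhou (2003).

**Lemma 1.** *Let $\ell_1,\dots,\ell_n$ be i.i.d. in $[0,b]$, with mean $m$ and average $\widehat m$. Then*
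$$
\mathbb E\,e^{\frac nb(m/2-\widehat m)}\le1,\qquad \mathbb E\,e^{\frac nb(\widehat m-2m)}\le1 .
$$

*Proof.* By convexity, $e^{-v}\le1-v/2$ and $e^v\le1+2v$ on $[0,1]$. Hence $\mathbb Ee^{-\ell_i/b}\le e^{-m/(2b)}$ and $\mathbb Ee^{\ell_i/b}\le e^{2m/b}$. Multiply over $i$. ∎

**Lemma 2.** *Let $W=L_k^{\beta/2}a$ in $L^2_\mu$, with $\beta\in(0,1]$ and $\|a\|_{L^2_\mu}\le R$. For every $\lambda>0$ there is $g\in\mathcal H$ such that*
$$
\|g-W\|_{L^2_\mu}^2+\lambda\|g\|_{\mathcal H}^2\le R^2\lambda^\beta .
$$

*Proof.* The inclusion $S:\mathcal H\to L^2_\mu$ is Hilbert–Schmidt by Assumption 2, and $L_k=SS^*$. Take its singular value decomposition $Sh_j=\sqrt{\sigma_j}\,\phi_j$, where $\sigma_j>0$ and the families $(h_j)\subset\mathcal H$ and $(\phi_j)\subset L^2_\mu$ are orthonormal. Then $W=\sum_j\sigma_j^{\beta/2}a_j\phi_j$ with $\sum_j a_j^2\le R^2$. For the finite sum $g=\sum_{\sigma_j\ge\lambda}\sigma_j^{(\beta-1)/2}a_jh_j$, the quantity to bound equals
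$$
\sum_{\sigma_j<\lambda}\sigma_j^\beta a_j^2+\sum_{\sigma_j\ge\lambda}\lambda\sigma_j^{\beta-1}a_j^2\le R^2\lambda^\beta. \qquad ∎
$$

## B. Technical Details on Section 4

In B.1 and B.2 we fix a stage, drop the index $t$, and write $\|\cdot\|$ for the norm of $L^2_\mu$. Each bound is proved conditionally, and so also holds unconditionally.

### B.1 Term I

Condition on the samples that determine $W^*$, and set
$$
\mathcal R(f)=\|\bar f-W^*\|^2,\qquad \widehat{\mathcal R}(f)=\frac1n\sum_{i=1}^n(f(x_i)-W^*(x_i))^2 .
$$
Only $\mathcal R$ involves clipping, and $J(f)=\widehat{\mathcal R}(f)+\lambda\|f\|_{\mathcal H}^2$.

*Proof of (5).* Take $g$ from Lemma 2. It does not depend on the $x_i$, and
$$
(g-W^*)^2\le2B^2+2\kappa^2\|g\|_{\mathcal H}^2\le b:=2B^2+2\kappa^2R^2\lambda^{\beta-1}.
$$
By Lemma 1 and Markov's inequality, $\widehat{\mathcal R}(g)\le2\|g-W^*\|^2+b\tau/n$ with probability at least $1-e^{-\tau}$. On this event, $J(\widehat W)\le J(g)\le2R^2\lambda^\beta+b\tau/n$. ∎

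*Proof of (6).* Define
$$
\psi(f)=\frac n{4B^2}\Big(\tfrac12\mathcal R(f)-\widehat{\mathcal R}(f)\Big).
$$
By (2), $(\bar f-W^*)^2\le\min\{4B^2,(f-W^*)^2\}$. Lemma 1, applied to $\ell_i=(\bar f-W^*)^2(x_i)$, therefore gives $\mathbb Ee^{\psi(f)}\le1$ for each fixed $f$.

Let $\mathcal H_d$ be the span of the first $d$ vectors of an orthonormal basis of $\mathcal H$. Let $\xi\sim N(0,s^2I)$ on $\mathcal H_d$ be independent of the data, with $s^2=2B^2/(n\lambda)$. For every $x$, the variable $\xi(x)$ is centered with variance at most $s^2\kappa^2$. By Tonelli's theorem and Markov's inequality, the data satisfy
$$
\mathbb E_\xi e^{\psi(\xi)}\le e^\tau
$$
with probability at least $1-e^{-\tau}$.

Fix such data and any $f\in\mathcal H_d$. Translating the integration variable by $f$ and applying Jensen's inequality gives
$$
\tau\ge\log\mathbb E_\xi\exp\Big(\psi(f+\xi)-\frac{\langle f,\xi\rangle_{\mathcal H}}{s^2}-\frac{\|f\|_{\mathcal H}^2}{2s^2}\Big)
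\ge\mathbb E_\xi\psi(f+\xi)-\frac{n\lambda}{4B^2}\|f\|_{\mathcal H}^2. \tag{12}
$$
Expanding the square shows that
$$
\mathbb E_\xi\widehat{\mathcal R}(f+\xi)\le\widehat{\mathcal R}(f)+s^2\kappa^2 .
$$
Clipping is $1$-Lipschitz, so $\mathcal R(f)\le2\mathcal R(f+\xi)+2\|\xi\|^2$, and hence
$$
\mathbb E_\xi\mathcal R(f+\xi)\ge\tfrac12\mathcal R(f)-s^2\kappa^2 .
$$
Substituting both bounds in (12) yields
$$
\frac{4B^2\tau}n\ge\tfrac14\mathcal R(f)-J(f)-\tfrac32s^2\kappa^2,
$$
which is the inequality in (6) for $f\in\mathcal H_d$.

The events "the inequality in (6) holds on all of $\mathcal H_d$" decrease with $d$, and each has probability at least $1-e^{-\tau}$. So does their intersection. On it, the inequality extends to $\mathcal H$ by density, since both sides are continuous in $f$. ∎

### B.2 Term II

*Proof of (8).* Condition on $W_{t+1}$, which is bounded by $B$, and put
$$
D(x)=\sup_u\big|\widetilde P^uW_{t+1}(x)-P^uW_{t+1}(x)\big|.
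$$
By (1), $\mathrm{II}\le\|D\|$. With independent copies $z_j'$ of the $z_j$, the usual symmetrization and (7) give
$$
\mathbb ED(x)\le\mathbb E\sup_{f\in\mathcal F^x}\Big|\frac1M\sum_j\big(f(z_j)-f(z_j')\big)\Big|
=\mathbb E\sup_{f\in\mathcal F^x}\Big|\frac1M\sum_j\eta_j\big(f(z_j)-f(z_j')\big)\Big|\le\frac{2\rho}{\sqrt M}.
$$

For the fluctuation we repeat the bounded differences argument (McDiarmid, 1989). Let $Y(x)=\sqrt M\,(D(x)-\mathbb ED(x))/(2B)$. Changing one $z_j$ changes $Y(x)$ by at most $M^{-1/2}$. Revealing the independent $z_j$ in order thus writes $Y(x)$ as a sum of $M$ martingale differences $\Delta_j$ with $|\Delta_j|\le M^{-1/2}$. By convexity, for all real $\theta$,
$$
\mathbb E[e^{\theta\Delta_j}\mid z_1,\dots,z_{j-1}]\le\cosh(\theta/\sqrt M)\le e^{\theta^2/(2M)}.
$$
Hence $\mathbb Ee^{\theta Y(x)}\le e^{\theta^2/2}$. Averaging over $\theta\sim N(0,1/2)$ gives $\mathbb Ee^{Y(x)^2/4}\le\sqrt2$.

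A tail bound at each $x$ would have an exceptional event depending on $x$, so we integrate first. By Jensen's inequality and Tonelli's theorem,
$$
\mathbb Ee^{\|Y\|^2/4}\le\int\mathbb Ee^{Y(x)^2/4}\,\mu(dx)\le\sqrt2 .
$$
Thus $\|Y\|\le2\sqrt\tau$ with probability at least $1-2e^{-\tau}$. Since $\|D\|\le(2\rho+2B\|Y\|)/\sqrt M$, this proves (8). ∎

### B.3 Final Bound

*Proof of Theorem 1.* By a union bound, (5), (6) and (8) hold at every stage with probability at least $1-4Te^{-\tau}=1-\delta$. Work on this event.

The choice of parameters makes each of
$$
\lambda_t^{\beta_t},\qquad\frac1{n_t\lambda_t},\qquad\frac{\lambda_t^{\beta_t-1}}{n_t},\qquad\frac1{n_t},\qquad\frac1{M_t}
$$
at most $c\,\varepsilon_t$. Since $\tau\ge1$, inserting (5) into (6) gives
$$
\mathrm I_t^2\le(1+\kappa^2)(8R_t^2+24B^2)\,c\tau\varepsilon_t .
$$
Together with (8), this yields
$$
\mathrm I_t\le(1+\kappa)(3R_t+5B)\sqrt{c\tau\varepsilon_t},\qquad 
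\mathrm{II}_t\le(2\rho_t+4B)\sqrt{c\tau\varepsilon_t}.
$$
Now (3) and (9) give (10), and squaring gives the first inequality in (11). Finally, iterate (10) from $\mathcal E_T=0$ and apply Cauchy–Schwarz:
$$
\mathcal E_0\le\Big(\sum_{t=0}^{T-1}c_P^{t/2}\sqrt{K_t\tau\varepsilon_t}\Big)^2\le T\tau\sum_{t=0}^{T-1}K_t\,c_P^t\,\varepsilon_t. \qquad ∎
$$
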